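# Accuracy of Declared Opinions under Social Pressure and Returns of the Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model, each agent repeatedly declares an opinion by imitating her neighbors, with a bias toward her own hidden belief. Tang, Adler, Ajorlou and Jadbabaie determined when the declarations approach consensus. We ask how often they are true. Let each belief be independently wrong with probability $q<1/2$, and call the agents *calibrated* if each bias is the likelihood ratio of the belief. We study the *error*, the expected long-run fraction of false declarations weighted by degree, on connected non-bipartite undirected networks. For calibrated agents and fixed $q$, the error on a simple graph of average degree $d$ lies between $c/d$ and $C/\sqrt d$. If the graph is also vertex-transitive, we determine the error up to constant factors from the return probabilities of the random walk. We then let $q\to1/2$ on large networks that satisfy a transience condition and are locally homogeneous or expanding. The error of calibrated agents tends to $\rho/(1+\rho)$, where $\rho$ is an effective return probability. On a sufficiently large three-dimensional torus, almost uninformed agents are therefore right about $74.6\%$ of the time. In the same limit, we find exactly how much the agents must discount their evidence for the error to vanish.

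## I. Introduction and Related Work

People who conform to their neighbors conceal what they know, but they also repeat what others know. Social pressure could therefore make public statements either less or more accurate than private beliefs.

We study this question in the *interacting Pólya urn model* of Jadbabaie et al. [1]. They considered the complete graph, where a minority fraction $q$ holds one belief and all agents have honesty parameter $K$. There the majority opinion becomes the consensus exactly when $K\le(1-q)/q$. Tang et al. [2] extended the model to undirected networks and gave an eigenvalue criterion for consensus. Later work treats the estimation of beliefs [3] and consensus on random graphs [4]. The criterion does not measure how much disagreement remains, and finding the interior equilibria on general networks is left open in [2].

Our starting point is that the declaration rule is Bayes' rule, with the neighbors' past declarations as the prior and the bias as a likelihood ratio. If a belief is a signal that is wrong with probability $q$, its correct weight is $K=(1-q)/q$. This is exactly the consensus threshold of the complete graph. The accuracy of such agents is therefore decided by finer properties of the network.

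Information aggregation is well understood for DeGroot averaging. That model counts repeated information more than once [5], yet a large society learns the truth whenever the largest individual influence vanishes [6]. Interacting urns whose initial contents encode signals are studied in [7]. To our knowledge, accuracy has not been studied in the model of [1], [2], where the signal acts at every step.

Several of our tools come from elsewhere. Uniqueness of the interior equilibrium is known in population genetics [8]. Lemma 2 is a form of Barta's inequality. Resolvent test functions come from [9], and exponentials of such functions are used for the parabolic Anderson model [10]. Green's function corrections of the kind in Theorem 4 are familiar for linear problems, such as random walk in random scenery [11] and homogenization of random potentials [12]. Our equilibrium equation is nonlinear, and we must also rule out that the network stays near the false consensus.

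### A. Contributions

1. For calibrated agents and fixed $q$, we bound the error on every network, and show that it vanishes exactly when the average two-step return probability does (Theorem 1).
2. In the same setting, we find the order of the error on every simple vertex-transitive network (Theorem 2). We also find the leading constant on strong expanders (Theorem 3).
3. For weak evidence, we find the exact limiting error under transience and homogeneity conditions, whether or not the agents are calibrated (Theorem 4).

*Evidence of Fixed Strength.* In contrast with DeGroot averaging, a large population is not enough. On simple graphs the average degree must grow. Geometry matters too: at degree $d$, the error has order $d^{-1/2}$ on a clique, $d^{-2/3}$ on a long ring lattice, and $d^{-1}$ on a large three-dimensional lattice.

*Weak Evidence.* Under the conditions of Theorem 4, the network enters through a single number $\rho$. For tori of dimension at least three, $\rho$ is Pólya's return probability. The threshold for $\log K$ below which the error vanishes is that of [1] multiplied by $(1-\rho)/(1+\rho)$.

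## II. Model Description

### A. Graph Notation

A *network* is a connected, non-bipartite graph on $n$ agents with symmetric weights $a_{ij}\ge0$. Self-loops are allowed. It is *simple* if it is unweighted and has no self-loops. Let $\deg(i)=\sum_ja_{ij}$ and
$$W_{ij}=\frac{a_{ij}}{\deg(i)},\qquad \pi_i=\frac{\deg(i)}{\sum_j\deg(j)},\qquad L=I-W.$$

Products and functions of vectors are taken entrywise. Write $\langle x\rangle=\sum_i\pi_ix_i$, $\langle x,y\rangle=\langle xy\rangle$ and $\|x\|^2=\langle x^2\rangle$. The matrix $W$ is self-adjoint for this inner product, and
$$\langle x,Ly\rangle=\tfrac12\sum_{i,j}\pi_iW_{ij}(x_i-x_j)(y_i-y_j).$$
Let $\mathcal D(x)=\langle x,Lx\rangle$.

We use the weighted trace $\operatorname{tr}M=\sum_i\pi_iM_{ii}$, which is nonnegative on positive semidefinite matrices. The average $k$-step return probability is
$$p_k=\operatorname{tr}W^k.$$
In particular $p_2=\sum_{i,j}\pi_iW_{ij}^2$. On a simple network, $p_2$ is the reciprocal of the average degree.

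For a real random variable $Y$, let $|Y|_p=(\mathbb E|Y|^p)^{1/p}$. If $\zeta$ has i.i.d. centered entries bounded by $b$, then
$$\mathbb E\langle\zeta,M\zeta\rangle=\operatorname{Var}(\zeta_1)\operatorname{tr}M, \tag{1}$$
$$\Big|\sum_{j,l}c_{jl}(\zeta_j\zeta_l-\mathbb E\zeta_j\zeta_l)\Big|_4\le Cb^2\Big(\sum_{j,l}c_{jl}^2\Big)^{1/2}. \tag{2}$$
The second bound, with $C$ absolute, follows from the Hanson–Wright inequality [13].

### B. Inherent Beliefs and Declared Opinions

Agent $i$ has a fixed inherent belief $\phi_i\in\{0,1\}$. Given an honesty parameter $K>1$, her bias is $\gamma_i=K$ if $\phi_i=1$ and $\gamma_i=1/K$ otherwise. Let
$$f(\mu,\gamma)=\frac{\gamma\mu}{1+(\gamma-1)\mu}.$$
Start from $\beta(1)\in(0,1)^n$ and put $\mu(t)=W\beta(t)$. Given the past, the agents independently declare $\psi_{i,t+1}=1$ with probability $f(\mu_i(t),\gamma_i)$, and $0$ otherwise. The time-averaged declarations evolve by
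$$\beta_i(t+1)=\frac{t\beta_i(t)+\psi_{i,t+1}}{t+1}.$$
An *equilibrium* is a solution of $\beta=f(W\beta,\gamma)$ in $[0,1]^n$. Let $\Gamma=\operatorname{diag}(\gamma)$.

### C. Beliefs as Evidence

By symmetry, let the true opinion be $0$. The beliefs are independent, with $\mathbb P[\phi_i=1]=q\in(0,1/2)$. Lemma 1 shows that $\beta(t)$ converges to a vector $\beta$ determined by the beliefs.

**Definition 1.** The *error* is $\mathcal E=\mathbb E\langle\beta\rangle$. The agents are *calibrated* if $K=(1-q)/q$.

Thus $\mathcal E$ is the expected long-run share of false declarations among all declarations heard. Put $\xi=\gamma-1$. For calibrated agents,
$$\mathbb E\xi_i=0,\qquad \sigma^2:=\mathbb E\xi_i^2=\frac{(K-1)^2}{K},\qquad s_3:=\mathbb E\xi_i^3=\frac{(K-1)^4}{K^2}>0.$$

These moments suggest why returns matter. When the false opinion is rare, it spreads along a path with a gain equal to the product of the biases on the path. The mean gain is $1$ if the path is self-avoiding, and is larger if some agent's evidence is used twice.

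In Sections III and IV, $c$ and $C$ denote positive constants that depend only on $K$, unless stated otherwise.

## III. Error Analysis for Arbitrary Networks

### A. The Limiting Equilibrium

**Proposition 1** (Tang et al. [2]). *Every equilibrium is $\mathbf 0$, is $\mathbf 1$, or lies in $(0,1)^n$. Given the biases, the distance from $\beta(t)$ to the set of equilibria tends to zero almost surely. The event $\beta(t)\to\mathbf 0$ has probability one if $\lambda_{\max}(\Gamma W)\le1$, and probability zero otherwise. The same holds for $\mathbf 1$ with $\Gamma^{-1}W$.*

The uniqueness statement in the next lemma goes back to [8]. We give a short proof.

**Lemma 1.** *There is at most one interior equilibrium. Hence $\beta(t)$ converges almost surely to an equilibrium $\beta$ determined by the biases.*

*Proof.* Suppose $\beta\ne\beta'$ are interior equilibria. Let $r$ be the largest ratio between the odds of $\beta_i$ and the odds of $\beta'_i$. We may assume $r>1$. Then $\beta\le f(\beta',r)$, and concavity gives
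$$W\beta\le Wf(\beta',r)\le f(W\beta',r).$$
At an agent $i$ attaining $r$, the equilibrium equations make the two outer terms equal. So all neighbors of $i$ attain $r$, and by strict concavity $\beta'$ is constant on them. Since the network is connected and non-bipartite, $\beta'$ is constant. This forces $\gamma_i=1$, a contradiction.

There are thus at most three equilibria. The steps of $\beta(t)$ tend to zero, so Proposition 1 gives convergence and identifies the limit. ∎

From now on $\beta$ is this limit, $\mu=W\beta$, and $Z=1+\xi\mu$. The equilibrium equation gives
$$\gamma\mu-\beta=\xi\mu\beta,\qquad W(1-\beta)=Z(1-\beta),\qquad \frac1Z=1-\beta+\frac\beta\gamma. \tag{3}$$
It also gives $\mu/K\le\beta\le K\mu$ and $1/K\le Z\le K$.

**Lemma 2.** *There is a positive vector $u$ with $Wu\le Zu$. For every $w\in\mathbb R^n$,*
$$\langle w,Ww\rangle\le\langle Zw^2\rangle\qquad\text{and}\qquad\langle w,Ww\rangle\le\langle Zw^2/\gamma\rangle. \tag{4}$$

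*Proof.* If $\beta\ne\mathbf 1$, take $u=1-\beta$. If $\beta=\mathbf 1$, then $Z=\gamma$ and $\lambda_{\max}(\Gamma^{-1}W)\le1$, so take the Perron vector of $\Gamma^{-1}W$.

Summing $2w_iw_j\le w_i^2u_j/u_i+w_j^2u_i/u_j$ against $\pi_iW_{ij}$ gives the first inequality. Exchanging the two opinions replaces $Z$ by $Z/\gamma$ and gives the second. ∎

### B. Upper and Lower Bounds from Test Vectors

The next lemma holds for every assignment of beliefs. It bounds $\beta$ using any slowly varying positive vector $v$ with $W(\gamma v)\approx v$.

**Lemma 3.** *For a positive vector $v$, let*
$$R_i=\frac{(W(\gamma v))_i}{v_i}-1,\qquad \Xi_i=\sum_jW_{ij}\Big(\frac{v_j}{v_i}-1\Big)^2.$$
*Then $\langle v\beta^2\rangle\le C\langle v(R+2\Xi)^2\rangle$.*

*Proof.* Let $\Theta(t)=(t-1)^2/(t+1)$. On $(0,\infty)$ this function is convex and $\Theta'<1$. For $x\in[0,1)^n$, put
$$o_i=\frac{x_i}{1-x_i},\qquad t_{ij}=\frac{1-x_j}{1-x_i},\qquad \tilde Z_i=\sum_jW_{ij}t_{ij}.$$
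Since $\tilde Z-1=(1+o)Lx$,
$$\langle v,\tilde Z-1\rangle=\langle Lv,x\rangle+\tfrac12\sum_{i,j}\pi_iW_{ij}(v_io_i-v_jo_j)(x_i-x_j). \tag{5}$$

Consider a pair with $x_i\ge x_j$. Set $t=t_{ij}\ge1$, $y=(t-1)/\sqrt t$ and $\eta=(v_i-v_j)^2x_i^2/v_i$. We have
$$(o_i-o_j)(x_i-x_j)=y^2,\qquad 0\le o_j(x_i-x_j)=x_j(1-1/t)\le x_iy.$$
Therefore
$$(v_io_i-v_jo_j)(x_i-x_j)\ge v_iy^2-|v_i-v_j|x_iy\ge\tfrac12v_iy^2-\tfrac12\eta.$$

Next, $\Theta(t)\le y^2$. Also $\Theta(1/t)\le\min\{y^2,x_i^2\}$, because $1-1/t\le x_i$. If $v_j\le2v_i$, then $v_j\Theta(1/t)\le2v_iy^2$. Otherwise $v_j\le4(v_j-v_i)^2/v_i$, so $v_j\Theta(1/t)\le4\eta$. In both cases $v_i\Theta(t_{ij})+v_j\Theta(t_{ji})\le3v_iy^2+4\eta$. Using $x_i^2\le x_i$, we obtain
$$(v_io_i-v_jo_j)(x_i-x_j)\ge\tfrac16\big[v_i\Theta(t_{ij})+v_j\Theta(t_{ji})\big]-2v_ix_i\Big(\frac{v_j}{v_i}-1\Big)^2.$$
Substituting into (5) and applying Jensen's inequality to $\Theta$ gives
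$$\big\langle v,\tilde Z-1-\tfrac16\Theta(\tilde Z)\big\rangle\ge\langle Lv,x\rangle-2\langle vx\Xi\rangle. \tag{6}$$

We claim that (6) holds with $(x,\tilde Z)$ replaced by $(\beta,Z)$. If $\beta\ne\mathbf 1$, take $x=\beta$ and use (3). If $\beta=\mathbf 1$, take $x=1-\tau u$ with $u$ from Lemma 2. Then $\tilde Z\le Z$, the left side of (6) is increasing in $\tilde Z$, and we let $\tau\downarrow0$.

Finally, $\langle v,Z-1\rangle-\langle Lv,\beta\rangle=\langle W(\gamma v)-v,\beta\rangle=\langle vR\beta\rangle$. Hence
$$\langle v\Theta(Z)\rangle\le6\langle v\beta(R+2\Xi)\rangle.$$
Since $\Theta(Z)=\xi^2\mu^2/(1+Z)\ge c\beta^2$, Cauchy–Schwarz finishes the proof. ∎

For lower bounds, take $w=\gamma v$ in the second inequality of (4). For every real vector $v$, this gives
$$\mathcal Q(v):=\langle\gamma v,W(\gamma v)-v\rangle\le\langle\xi\gamma v^2\mu\rangle\le C\langle v^2\beta\rangle. \tag{7}$$

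**Lemma 4.** *Let the agents be calibrated, let $B$ be a function of $W$ with nonnegative entries, and let $v=1+B\xi$. Then*
$$\mathbb E\mathcal Q(v)\ge\sigma^2\operatorname{tr}(2WB-LB^2)-s_3\sum_i\pi_iB_{ii}^2.$$

*Proof.* Expanding $\gamma=1+\xi$ gives
$$\mathcal Q(v)=-\mathcal D(v)+2\langle\xi v,Wv\rangle-\langle\xi v^2\rangle+\langle\xi v,W(\xi v)\rangle.$$
By (1), $\mathbb E\mathcal D(v)=\sigma^2\operatorname{tr}(LB^2)$. By independence,
$$\mathbb E[\xi_iv_i(Wv)_i]=\sigma^2\big(B_{ii}+(WB)_{ii}\big)+s_3B_{ii}(WB)_{ii},$$
$$\mathbb E[\xi_iv_i^2]=2\sigma^2B_{ii}+s_3B_{ii}^2.$$
The last term of $\mathcal Q(v)$ is a polynomial in $\xi$ of degree at most four with nonnegative coefficients. Its expectation is nonnegative, because the first four moments of $\xi_i$ are. Dropping it and the terms $s_3B_{ii}(WB)_{ii}\ge0$ proves the lemma. ∎

### C. When the Error Vanishes

**Theorem 1.** *For calibrated agents on any network,*
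$$c\,p_2\le\mathcal E\le C\sqrt{p_2},$$
*where $c,C>0$ depend only on $q$.*

*Proof.* Lemma 3 with $v=\mathbf 1$ gives
$$\|\beta\|\le C\|W\xi\|. \tag{8}$$
By (1), $\mathbb E\|W\xi\|^2=\sigma^2p_2$, which proves the upper bound.

For the lower bound, apply Lemma 4 with $B=aW$, where $0<a<1$. Since $L\preceq2I$ and $\sum_i\pi_iW_{ii}^2\le p_2$,
$$\mathbb E\mathcal Q(v)\ge\big(2a\sigma^2-2a^2\sigma^2-a^2s_3\big)p_2\ge cp_2$$
for a small constant $a$. Since $|v_i|\le K$, inequality (7) gives $\mathbb E\mathcal Q(v)\le C\mathcal E$. ∎

For fixed $q$, the error of calibrated agents therefore vanishes along a sequence of simple networks if and only if the average degree tends to infinity. No expansion is needed. The next section shows that both bounds are attained.

## IV. Error on Regular Networks

### A. Vertex-Transitive Networks

Let $m$ be the positive solution of
$$m=\sum_{k\ge1}\frac{p_k}{(1+m)^k}. \tag{9}$$
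The right side decreases continuously from $\infty$ and is at most $1/m$. So $m$ exists, is unique, and satisfies $m\le1$. Informally, $1/m$ is the number of steps at which a random walk expects about one self-intersection.

**Theorem 2.** *For calibrated agents on any simple vertex-transitive network,*
$$c\,m\le\mathcal E\le C\,m,$$
*where $c,C>0$ depend only on $q$.*

*Proof.* Let $d$ be the degree, and define
$$B=W(L+mI)^{-1}=\sum_{k\ge1}(1+m)^{-k}W^k,\qquad \chi=B\xi.$$
Every function of $W$ is symmetric with constant diagonal, so $B_{ii}=m$. From $(L+mI)B^2=WB=(1+m)B-W$ and $W_{ii}=0$, we get
$$(WB)_{ii}=(1+m)m,\qquad (LB^2)_{ii}\le2m,\qquad (B^2)_{ii}\le2. \tag{10}$$
The term $k=2$ in (9) gives $1/d\le4m$.

Put $\Delta_{ij}=\chi_j-\chi_i$ and $r_{ij}^2=\sum_l(B_{jl}-B_{il})^2=2(B^2)_{ii}-2(B^2)_{ij}$. By (10),
$$r_{ij}^2\le4,\qquad \sum_jW_{ij}r_{ij}^2=2(LB^2)_{ii}\le4m.$$
By Hoeffding's lemma, $\chi_i$ and $\Delta_{ij}$ are sub-Gaussian with variance proxies $C$ and $Cr_{ij}^2$. Hölder's inequality gives $\big|\Delta_{ij}^2e^{2|\Delta_{ij}|}\big|_4\le Cr_{ij}^2$. Hence
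$$U_i:=\sum_jW_{ij}\Delta_{ij}^2e^{2|\Delta_{ij}|}\quad\text{satisfies}\quad|U_i|_4\le Cm.$$

We apply Lemma 3 with $v=e^\chi$. Then $\Xi_i\le U_i$. Expanding the exponential and using $W\xi-L\chi=m\chi$ gives
$$R_i=\sum_jW_{ij}(1+\xi_j)e^{\Delta_{ij}}-1=m\chi_i+T_i+O(U_i),\qquad T_i=\sum_jW_{ij}\xi_j\Delta_{ij}.$$
The variable $T_i$ is a quadratic form in $\xi$ with coefficients $c_{jl}=W_{ij}(B_{jl}-B_{il})$. Its mean is $\sigma^2(m-(WB)_{ii})=-\sigma^2m^2$, and
$$\sum_{j,l}c_{jl}^2=\sum_jW_{ij}^2r_{ij}^2\le\frac{4m}d\le16m^2.$$
By (2), $|T_i|_4\le Cm$. Thus $|R_i+2\Xi_i|_4\le Cm$, and Lemma 3 gives $\mathbb E\langle e^\chi\beta^2\rangle\le Cm^2$. For any random vector $Y\ge0$, it follows that
$$\mathbb E\langle Y\beta\rangle\le\big(\mathbb E\langle Y^2e^{-\chi}\rangle\,\mathbb E\langle e^\chi\beta^2\rangle\big)^{1/2}\le Cm\max_i|Y_i|_4. \tag{11}$$
Taking $Y=\mathbf 1$ proves the upper bound.

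For the lower bound, take $v=1+a\chi$. Lemma 4, applied to $aB$, and (10) give
$$\mathbb E\mathcal Q(v)\ge\sigma^2(2a-2a^2)m-s_3a^2m^2\ge cm$$
for a small constant $a$. By (7), Cauchy–Schwarz, and (11) with $Y=v^4$,
$$cm\le C\,\mathbb E\langle v^2\beta\rangle\le C\big(\mathcal E\,\mathbb E\langle v^4\beta\rangle\big)^{1/2}\le C\sqrt{\mathcal Em}.$$
This proves the lower bound. ∎

As an example, place $n=N^\ell$ agents on the torus $(\mathbb Z/N)^\ell$. Join distinct agents within sup-distance $r$, where $2\le r<N/2$. Fourier expansion gives the standard estimate $p_k\le C(d^{-1}k^{-\ell/2}+n^{-1})$, with a matching lower bound for even $k$. Solving (9) gives, with constants depending on $q$ and $\ell$,
$$\mathcal E\asymp\frac1{\sqrt n}+\begin{cases}d^{-2/3},&\ell=1,\\ (\log d)/d,&\ell=2,\\ 1/d,&\ell\ge3.\end{cases}$$
The case $N=2r+1$ is the complete graph, which attains the upper bound of Theorem 1. Large tori with $\ell\ge3$ attain the lower bound.

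### B. Expanders

Let $\lambda$ be the largest absolute value of an eigenvalue of $W$ other than $1$.

**Theorem 3.** *Fix $q$ and let the agents be calibrated. Consider simple $d$-regular networks with $d\to\infty$, $n/d^2\to\infty$ and $\lambda=o(d^{-1/4})$. Then $d\langle\beta\rangle\to1$ in probability.*

*Proof.* Let $M=\langle\beta\rangle$, $\chi=W\xi$ and $v=1+\chi$. The entries of $\chi$ are bounded, $\chi_i$ is independent of $\xi_i$, and $\mathbb E\chi_i^2=\sigma^2/d$. Changing one belief changes each of the four averages below by $O(1/n)$, so each has variance $O(1/n)=o(d^{-2})$. We may therefore work on events of probability tending to one on which
$$\langle\xi\rangle=o(1/d),\quad\langle\chi^2\rangle=O(1/d),\quad\langle\xi\gamma v\rangle=\sigma^2+o(1),\quad\langle\gamma\chi v\rangle=\frac{\sigma^2+o(1)}d.$$

We have $W(\gamma v)-v=W(\gamma\chi)$. Thus, for large $d$,
$$\mathcal Q(v)=\langle v+W(\gamma\chi),\gamma\chi\rangle\ge\langle\gamma\chi v\rangle-\lambda\|\gamma\chi\|^2>0,$$
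and (7) shows that $M>0$. The same identity and (3) give
$$\langle v\xi\mu\beta\rangle=\langle W(\gamma v)-v,\beta\rangle=\langle\gamma\chi,\mu\rangle. \tag{12}$$

Let $\theta=\lambda+d^{-1/2}$, so that $\theta^2=o(d^{-1/2})$. By (8), $M=O(\theta)$. From
$$\|\mu-M\|\le\lambda\|\beta\|\le\lambda K(M+\|\mu-M\|)$$
we get $\|\mu-M\|=O(\theta M)$. Since $f(\cdot,\gamma_i)$ is Lipschitz and $f(M,\gamma_i)=\gamma_iM+O(M^2)$, we also have $\|\beta-M\gamma\|=O(\theta M)$. Apply the map $x\mapsto Wx-\langle x\rangle$, which has norm $\lambda$, to $\beta-M\gamma$. This yields
$$\|\mu-Mv\|\le O(\theta^2M)+M|\langle\xi\rangle|=o(Md^{-1/2}).$$

The left side of (12) is therefore $M^2(\sigma^2+o(1))$, and the right side is $M(\sigma^2+o(1))/d$. Dividing by $M$ proves the theorem. ∎

Random regular graphs with $d\to\infty$ and $d=o(\sqrt n)$ have $\lambda=O(d^{-1/2})$ with high probability [14], so the theorem applies to them. The leading term $1/d$ does not depend on $q$. Agents whose beliefs are right $51\%$ of the time do as well, to first order, as agents whose beliefs are right $99\%$ of the time.

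## V. Exact Error for Weak Evidence

We now consider a sequence of networks and parameters with
$$\epsilon:=\log K\to0,\qquad \frac1\epsilon\log\frac{1-q}q\to\kappa\in[0,\infty). \tag{13}$$
Calibrated agents have $\kappa=1$, and agents with $\kappa>1$ discount their evidence. We make two assumptions.

**(T) Transience.** For each $k$, $p_k$ converges to a limit $p_k^\infty$. Moreover,
$$g:=\sum_{k\ge0}p_k^\infty<\infty\qquad\text{and}\qquad\operatorname{tr}(L+\epsilon^2I)^{-1}=\sum_{k\ge0}\frac{p_k}{(1+\epsilon^2)^{k+1}}\to g.$$

**(H) Homogeneity.** Either $\sum_i\pi_i|(W^k)_{ii}-p_k|\to0$ for every $k$, or the second largest eigenvalue of $W$ stays bounded away from $1$.

Define $\rho=1-1/g$. If the networks converge locally to an infinite vertex-transitive graph, then $\rho$ is the probability that the random walk on that graph ever returns to its start.

**Theorem 4.** *Under (13), (T) and (H),*
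$$\mathcal E\to\mathcal E_\infty:=\max\Big\{0,\ \frac12-\frac\kappa2\cdot\frac{1-\rho}{1+\rho}\Big\}.$$
*In particular, $\mathcal E\to\rho/(1+\rho)$ for calibrated agents. If $\rho>0$, then also $\mathbb E\|\beta-\mathcal E_\infty\|^2\to0$.*

*Proof.* Let $h=\log\gamma$, so that $h_i=\pm\epsilon$ and $\mathbb Eh_i=(\alpha+o(1))\epsilon^2$ with $\alpha=-\kappa/2$. The variables $z_i=(h_i-\mathbb Eh_i)/\epsilon$ are centered and bounded by $2$. Their variance is at most $1$ and tends to $1$. Taylor expansion of $\mu=f(\beta,e^{-h})$ and of (3) gives, uniformly in all entries,
$$L\beta=\epsilon z\beta(1-\beta)+O(\epsilon^2),\qquad Z-1=h\beta+\epsilon^2\big(\beta^2-\tfrac12\beta\big)+O(\epsilon^3). \tag{14}$$
It suffices to consider a subsequence along which $\mathbb E\langle\beta\rangle\to M_1$ and $\mathbb E\langle\beta^2\rangle\to M_2$. Constants below are uniform along the sequence.

*Step 1: The equilibrium varies slowly.* For random vectors, define
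$$\|x\|_\pm^2=\mathbb E\langle x,(L+\epsilon^2I)^{\pm1}x\rangle.$$
Then $|\mathbb E\langle x,y\rangle|\le\|x\|_-\|y\|_+$, however $x$ and $y$ depend on each other. By (1) and (T), $\|z\|_-=O(1)$. The function $x^2(1-x)$ is $1$-Lipschitz on $[0,1]$ and vanishes at $0$, so $\|\beta^2(1-\beta)\|_+\le\|\beta\|_+$. By (14),
$$\|\beta\|_+^2=\epsilon\,\mathbb E\langle z,\beta^2(1-\beta)\rangle+O(\epsilon^2)\le C\epsilon\|\beta\|_++C\epsilon^2.$$
Hence $\|\beta\|_+\le C\epsilon$.

*Step 2: Averaging.* Fix $\delta\in(0,1)$, and let $H=(L+\delta I)^{-1}$ and $\chi=Hz$. The matrix $H$ is nonnegative with row sums $1/\delta$, so $|\chi_i|\le2/\delta$. Moreover,
$$\operatorname{tr}H\to g_\delta:=\sum_{k\ge0}(1+\delta)^{-k-1}p_k^\infty,$$
and $g_\delta\uparrow g$ as $\delta\downarrow0$. All $o(1)$ terms are taken with $\delta$ fixed, and $C$ does not depend on $\delta$. We claim that for every polynomial $\Psi$,
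$$\mathbb E\langle z\chi\Psi(\beta)\rangle=g_\delta\,\mathbb E\langle\Psi(\beta)\rangle+o(1). \tag{15}$$

Let $\zeta=z\chi-g_\delta$, whose entries are bounded, and let $S=\epsilon(L+\epsilon I)^{-1}$. Write
$$\langle\zeta,\Psi(\beta)\rangle=\langle S\zeta,\Psi(\beta)\rangle+\langle\zeta,(I-S)\Psi(\beta)\rangle.$$
Since $(I-S)^2\preceq L/\epsilon$, Step 1 gives $\mathbb E\|(I-S)\Psi(\beta)\|^2=O(\epsilon)$. It remains to show that $\mathbb E\|S\zeta\|^2\to0$.

Up to a constant, $(S\zeta)_l$ is a quadratic form in $z$ with coefficients $S_{li}H_{ij}$. By (2),
$$\sum_l\pi_l\operatorname{Var}(S\zeta)_l\le\frac C{\delta^2}\sum_{l,i}\pi_lS_{li}^2=\frac C{\delta^2}\operatorname{tr}S^2\le\frac{C\epsilon}{\delta^2}\operatorname{tr}(L+\epsilon^2I)^{-1}\to0.$$
For the mean, $\mathbb E\zeta=y+o(1)$ uniformly, where $y_i=H_{ii}-\operatorname{tr}H$. The vector $y$ is bounded and $\langle y\rangle=0$. Under the first alternative of (H), $\|Sy\|\le\|y\|\to0$. Under the second, $\|Sy\|\le C\epsilon\|y\|\to0$. This proves (15).

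*Step 3: Correlation between beliefs and declarations.* Since $z=L\chi+\delta\chi$,
$$\langle z,\beta\rangle=\langle\chi,L\beta\rangle+\langle\delta\chi,\beta\rangle.$$
By (14) and (15), the first term has expectation $\epsilon\,(g_\delta(M_1-M_2)+o(1))$. For the second, (1) and $\delta H\preceq I$ give
$$\|\delta\chi\|_-^2\le\operatorname{tr}\big[\delta H(L+\epsilon^2I)^{-1}\big]=\frac\delta{\delta-\epsilon^2}\big[\operatorname{tr}(L+\epsilon^2I)^{-1}-\operatorname{tr}H\big]\to g-g_\delta.$$
Together with Step 1, this yields
$$\epsilon^{-1}\mathbb E\langle z,\beta\rangle\le g_\delta(M_1-M_2)+C\sqrt{g-g_\delta}+o(1). \tag{16}$$

*Step 4: Identifying the limit.* The first inequality of (4) says that $\mathcal D(w)+\langle(Z-1)w^2\rangle\ge0$. Take $w=1-\epsilon M_1\chi$, use (14), and divide by $\epsilon^2$:
$$0\le M_1^2\mathcal D(\chi)+\epsilon^{-1}\langle z,\beta\rangle-2M_1\langle z\chi\beta\rangle+\big(\alpha-\tfrac12\big)\langle\beta\rangle+\langle\beta^2\rangle+o(1).$$
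Here $\mathbb E\mathcal D(\chi)\le\operatorname{tr}(LH^2)\le\operatorname{tr}H$. Take expectations, apply (15) and (16), pass to the limit, and then let $\delta\downarrow0$. We obtain
$$0\le-gM_1^2+g(M_1-M_2)+\big(\alpha-\tfrac12\big)M_1+M_2.$$
With $x=\frac12+\frac\alpha{2g-1}$, this reads
$$(g-1)(M_2-M_1^2)\le(2g-1)M_1(x-M_1). \tag{17}$$
The argument did not use the sign of $\alpha$. Exchanging the opinions replaces $(\beta,\alpha)$ by $(1-\beta,-\alpha)$ and gives
$$(g-1)(M_2-M_1^2)\le(2g-1)(1-M_1)(M_1-x). \tag{18}$$

The common left side is nonnegative, and $x\le1/2$. So (17) gives $M_1\le\max\{0,x\}<1$, and then (18) gives $M_1\ge x$. Hence $M_1=\max\{0,x\}$, which equals $\mathcal E_\infty$ because $2g-1=(1+\rho)/(1-\rho)$. The right side of (17) is now zero. If $\rho>0$, then $g>1$ and $M_2=M_1^2$, which is the last claim. ∎

We give three examples. In each, (T) and (H) hold as soon as $n\epsilon^2\to\infty$. Some size condition is needed, because when $n\epsilon^2\to0$ all the beliefs together carry no information in the limit.

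- *Tori.* On nearest-neighbor tori of odd side and fixed dimension $\ell\ge3$, we have $p_k\le C(k^{-\ell/2}+1/n)$, and $\rho$ is Pólya's return probability for $\mathbb Z^\ell$. For $\ell=3$, $\rho\approx0.3405$, and the error of calibrated agents tends to approximately $0.254$.
- *Random regular graphs.* For fixed $d\ge3$, these graphs are locally tree-like, and with high probability $\lambda$ is bounded away from $1$ [15]. Since $p_k\le1/n+\lambda^k$, the theorem applies with $\rho=1/(d-1)$. The error of calibrated agents tends to exactly $1/d$, the value found in a different limit in Theorem 3.
- *Complete graphs.* Here $\rho=0$, and the error vanishes exactly when $\kappa\ge1$. This agrees with the threshold of [1].

In general, Theorem 4 shows that the error vanishes exactly when $\kappa\ge(1+\rho)/(1-\rho)$. On random $d$-regular graphs, agents must thus give their log-likelihood ratios a limiting weight of at most $(d-2)/d$. Vanishing error is weaker than consensus, since a vanishing fraction of agents may keep declaring the false opinion.

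## VI. Conclusion

We treated inherent beliefs as independent evidence and measured how often a network under social pressure declares the truth. For calibrated agents with fixed $q$, we obtained bounds on arbitrary networks, the order of the error on simple vertex-transitive networks, and the leading constant on strong expanders. For weak evidence, we obtained an exact formula under (T) and (H). In each case the answer is expressed through returns of the random walk, which measure how often an agent hears her own evidence repeated.

Theorem 4 does not cover recurrent limits such as $\mathbb Z$ and $\mathbb Z^2$. Setting $\rho=1$ in the formula suggests that the error there tends to $1/2$, but we have not proved this. The leading constants in Theorem 2 are also open in general.

## References

[1] A. Jadbabaie, A. Makur, E. Mossel, and R. Salhab, "Inference in opinion dynamics under social pressure," arXiv:2104.11172.

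[2] J. Tang, A. Adler, A. Ajorlou, and A. Jadbabaie, "Stochastic opinion dynamics under social pressure in arbitrary networks," arXiv:2308.09275.

[3] J. Tang, A. Adler, A. Ajorlou, and A. Jadbabaie, "Estimating true beliefs in opinion dynamics with social pressure," arXiv:2310.17171.

[4] J. Tang, A. Ajorlou, and A. Jadbabaie, "Evolution of opinions under social pressure on random graphs," *American Control Conference*, 2024.

[5] P. DeMarzo, D. Vayanos, and J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Quart. J. Econ.*, vol. 118, 2003.

[6] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *Amer. Econ. J.: Microeconomics*, vol. 2, 2010.

[7] E. Macault, "Stochastic consensus and the shadow of doubt," arXiv:2201.12100.

[8] S. Karlin and R. B. Campbell, "Selection-migration regimes characterized by a globally stable equilibrium," *Genetics*, vol. 94, 1980.

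[9] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, 1986.

[10] M. Hairer and C. Labbé, "A simple construction of the continuum parabolic Anderson model on $\mathbb R^2$," *Electron. Commun. Probab.*, vol. 20, 2015.

[11] H. Kesten and F. Spitzer, "A limit theorem related to a new class of self similar processes," *Z. Wahrsch. Verw. Gebiete*, vol. 50, 1979.

[12] G. Bal, "Homogenization with large spatial random potential," *Multiscale Model. Simul.*, vol. 8, 2010.

[13] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[14] A. Broder, A. Frieze, S. Suen, and E. Upfal, "Optimal construction of edge-disjoint paths in random graphs," *SIAM J. Comput.*, vol. 28, 1998.

[15] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.
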